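# How Many Cuts Does Outer Approximation Need for Joint Admission Control and Beamforming? A Tight Bound for Any Fixed Number of Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study outer approximation for the mixed-integer semidefinite relaxation of joint admission control and multicast beamforming, with $n\ge2$ antennas and at most $k$ rejected users. Ni and So showed that their second-order cone (SOC) outer approximation algorithm solves this relaxation in finitely many steps. We determine how far that guarantee can be improved by any choice of cuts that are valid for the positive semidefinite cone and use no auxiliary variables. For fixed $n$, the worst-case number of cuts needed to reach the optimal value is $\Theta(k^{n^2-2})$. This holds for linear cuts, for linear matrix inequalities of any order below $n$, and, when $n\ge3$, for SOC cuts of any dimension. The lower bound uses $(n^2-1)(k+1)$ users, allows the cuts to depend on the channels, and persists under a relative tolerance that is inverse polynomial in $k$. The upper bound does not depend on the total number of users. We also show that the algorithm of Ni and So adds at most $\binom{k+n^2-1}{k}$ cuts, whereas every rule for choosing cuts of their form needs $\binom{k+n^2-2}{k}$ in the worst case.

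**Index Terms**—admission control, multicast beamforming, mixed-integer SDP, outer approximation, cutting planes, lower bound.

## I. Introduction

A multicast transmitter that cannot serve all of its users must decide whom to admit while it designs its beamformer. Ni and So [1] approach this joint admission control and beamforming (JABF) problem by applying semidefinite relaxation to the beamformer alone. They solve the resulting mixed-integer semidefinite program by outer approximation. The positive semidefinite (PSD) constraint is dropped and then restored gradually, one cut at a time. Their algorithm, SOC-OA, terminates because there are finitely many admission sets. They offer it as an improvement on polyhedral outer approximation [2], and they end by asking for a method of lower complexity.

The natural response is to use better cuts. For instance, Coey et al. [3] split each cut into rank-one pieces and strengthen these to SOC constraints. Existing lower bounds do not tell us how much such refinements can gain. Hijazi et al. [4] give a mixed-integer convex program that needs exponentially many linear cuts, but its nonlinear constraint is a ball, which one SOC cut describes exactly. Fawzi [5] and Averkov [6] show that finitely many smaller PSD constraints cannot describe the PSD cone. Fawzi [7] and Song and Parrilo [8] bound the size of approximate descriptions as $n$ grows. These four results allow auxiliary variables, but they concern the whole cone. As noted in [8], an approximation tailored to the problem data may be much smaller, and this is the kind that SOC-OA builds.

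In this paper we settle the data-dependent question for cuts without auxiliary variables. For fixed $n$ and at most $k$ rejected users, $O(k^{n^2-2})$ linear cuts always suffice. On some instances, $\Omega(k^{n^2-2})$ cuts are necessary even if each may be a linear matrix inequality of order $n-1$ or, for $n\ge3$, an arbitrary SOC constraint. One inequality of order $n$ is of course enough. Thus no weaker cone of these types changes the worst-case exponent.

The lower bound is our main contribution. We design $O(k)$ users whose admission patterns produce $\Omega(k^{n^2-2})$ spurious solutions. All of them lie near one circle on the boundary of the PSD cone, and any $n$ of the kernel vectors along this circle are linearly independent. This prevents a cut of order $m<n$ from removing more than $m$ of them.

We write $[M]=\{1,\ldots,M\}$ and $\mathrm i=\sqrt{-1}$. The sets of $n\times n$ Hermitian and Hermitian PSD matrices are $\mathbb H^n$ and $\mathbb H^n_+$. We use $\bullet$ for the trace inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_l$ for the standard basis vectors.

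## II. System Model and Problem Formulation

A transmitter with $n\ge2$ antennas must serve at least $Q$ of $M$ users, where $1\le Q<M$. User $i$ has a normalized channel $h_i\in\mathbb C^n\setminus\{0\}$, and $H_i=h_ih_i^H$. Throughout,
$$k=M-Q,\qquad d=n^2-1 .$$
The relaxation of JABF proposed in [1] is
$$v^*=\min\Big\{\operatorname{tr}W:\ W\succeq0,\ \ H_i\bullet W\ge\beta_i\ (i\in[M]),\ \ \sum_i\beta_i\ge Q,\ \ \beta\in\{0,1\}^M\Big\}.\tag{MISDR}$$
We say that $W$ *serves* $B\subseteq[M]$ if $H_i\bullet W\ge1$ for all $i\in B$. Let $v(B)$ be the least trace of a PSD matrix that serves $B$.

**Definition 1.** A *cut of order $m$* is a constraint $\Phi(W)\in\mathcal K$ satisfied by every $W\succeq0$, where $\Phi$ is a real-linear map on $\mathbb H^n$ and $\mathcal K=\mathbb H^m_+$. For $m=2$, we also allow $\mathcal K$ to be a second-order cone of any dimension.

Affine maps give nothing more, since deleting the constant term of a valid affine constraint leaves a valid constraint that is at least as strong. The cuts of order one, or *linear cuts*, are the inequalities $Y\bullet W\ge0$ with $Y\succeq0$.

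Given a finite family $\mathcal T$ of cuts, let $\mathrm{OA}(\mathcal T)$ be (MISDR) with $W\succeq0$ replaced by $\mathcal T$. Its value satisfies $v_{\rm OA}(\mathcal T)\le v^*$. Let $N_m(n,k)$ be the least $N$ such that every instance with parameters $n$ and $k$ has a family $\mathcal T$ of at most $N$ cuts of order at most $m$ with $v_{\rm OA}(\mathcal T)=v^*$.

The cuts of [1] have the SOC form $Y\bullet W\ge w^HYw$ with $Y\succeq0$. However, $w$ affects neither the objective nor the users' constraints, so one may always take $w=0$. These cuts are therefore equivalent to linear cuts, and SOC-OA can be stated as follows. We take the matrix $Z$ of [1] to be the dual slack, as Proposition 1 of that paper requires.

**Algorithm 1** (SOC-OA [1]). Start with $\mathcal T=\emptyset$, $\phi_U=\infty$ and a tolerance $\mathrm{Tol}\ge0$. Repeat:

1. Solve $\mathrm{OA}(\mathcal T)$. Let $\phi_L\ge-\infty$ be its value and $S=\{i:\beta_i=1\}$ an admission set that has this value.
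2. Maximize $\sum_{i\in S}\lambda_i$ over $\lambda\in\mathbb R^M_+$ subject to $Z=I-\sum_i\lambda_iH_i\succeq0$. The maximum is $v(S)$ by strong duality. Set $\phi_U\leftarrow\min\{\phi_U,v(S)\}$.
3. If $\phi_U-\phi_L\le\mathrm{Tol}$, stop. Otherwise add $Z\bullet W\ge0$ to $\mathcal T$.

## III. Cut Complexity of Solving (MISDR)

### A. Instances That Are Hard for Every Choice of Cuts

**Theorem 1** (Lower Bound). *For each $n\ge2$ there is a constant $c_n>0$ with the following property. For every $k\ge1$ and $M\ge(n^2-1)(k+1)$, there is an instance of* (MISDR) *with $Q=M-k$ such that every family $\mathcal T$ of cuts, of orders $m_1,\ldots,m_N\le n-1$, with*
$$v_{\rm OA}(\mathcal T)>\big(1-(k+1)^{-c_n}\big)\,v^*$$
*satisfies*
$$m_1+\cdots+m_N\ \ge\ \binom{k+n^2-2}{k}.$$

The proof occupies the rest of this subsection. Put $K=k+1$. Call a quantity *moderate* if its magnitude is at most $K^c$ for some $c$ depending only on $n$. In this subsection, $O(\cdot)$ hides moderate factors that do not depend on a small parameter $\theta$. We set $\theta=K^{-c'}$, where $c'=c'(n)$ is chosen last and is sufficiently large.

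**1) A circular section of the PSD cone.** Let $F$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $\zeta\in\mathbb C$, define
$$L(\zeta)=\zeta F^T+\bar\zeta F,\qquad P(\zeta)=\kappa I-L(\zeta),\qquad \kappa=2\cos\tfrac{\pi}{n+1}.$$
The tridiagonal Toeplitz matrix $P(\zeta)$ has eigenvalues $\kappa-2|\zeta|\cos\frac{l\pi}{n+1}$ for $l\in[n]$. The smallest is $\kappa(1-|\zeta|)$. When $|\zeta|=1$, the kernel is spanned by the unit vector
$$u(\zeta)=\sqrt{\tfrac2{n+1}}\,\Big(\zeta^l\sin\tfrac{l\pi}{n+1}\Big)_{l\in[n]}.\tag{1}$$

We use the coordinates
$$\alpha=1+\operatorname{Re}\zeta,\qquad x=\operatorname{Im}\zeta,\qquad y=1-\operatorname{Re}\zeta .$$
For $\xi\in\mathbb R$, the point $\zeta_\xi=(1+\mathrm i\xi)/(1-\mathrm i\xi)$ lies on the unit circle and has $(\alpha,x,y)=\frac{2}{1+\xi^2}(1,\xi,\xi^2)$. For every $\zeta$,
$$y-2\xi x+\xi^2\alpha=(1+\xi^2)\big(1-\operatorname{Re}(\zeta\bar\zeta_\xi)\big)\ge(1+\xi^2)(1-|\zeta|).\tag{2}$$

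**2) Base directions.** The users will form $d$ clusters, centered at directions whose received power is constant on this section. Let
$$\mathcal E=\{X\in\mathbb H^n: L(\zeta)\bullet X=0\ \text{for all }\zeta\}=\Big\{X\in\mathbb H^n:\sum_lX_{l,l+1}=0\Big\}.$$
This space has dimension $d-1$.

**Lemma 1.** *There are $g_1,\ldots,g_d\in\mathbb C^n$ such that, with $G_a=g_ag_a^H$:*

(a) *the matrices $G_a$ lie in $\mathcal E$ and span it;*

(b) *their linear relation $\sum_a\mu_aG_a=0$, which is unique up to scale, has $\mu_a\ne0$ for all $a\ge2$;*

(c) *$L(\zeta)g_a\ne0$ for all $a$ and all $\zeta\ne0$.*

*Proof.* Let $g_1,\ldots,g_{d-1}$ be the following $n^2-2$ vectors, starting with $e_1$:

- $e_l$, for $l\in[n]$;
- $e_p+2e_q$ and $e_p+2\mathrm ie_q$, for $q\ge p+2$;
- $e_{l-1}+e_l-e_{l+1}$ and $e_{l-1}+\mathrm ie_l+e_{l+1}$, for $2\le l\le n-1$.

The outer products of the first two types span the Hermitian matrices with zero superdiagonal. Those of the third type lie in $\mathcal E$ and generate all superdiagonals with zero sum. Hence $G_1,\ldots,G_{d-1}$ is a basis of $\mathcal E$.

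For $n=2$, take $g_3=e_2$, which gives (a) and (b). For $n\ge3$, consider
$$g(t)=(-r,1,t_3,\ldots,t_n)^T,\qquad r=\bar t_3+\sum_{l=3}^{n-1}t_l\bar t_{l+1}.$$
Then $g(t)g(t)^H\in\mathcal E$. We claim that each of its coordinates in our basis is a nonzero polynomial in $(t,\bar t)$. A generic $t$ then gives a vector $g_d=g(t)$ satisfying (b).

Each coordinate functional on $\mathcal E$ is a nonzero linear combination of the entries other than $X_{12}$ and $X_{21}$. For $g(t)g(t)^H$, these entries are, up to sign,
$$1,\quad t_l,\quad\bar t_l,\quad t_l\bar t_{l'},\quad r\bar t_l,\quad\bar rt_l,\quad|r|^2 .$$
If $n\ge4$, the last three types have leading parts of bidegrees $(1,2)$, $(2,1)$ and $(2,2)$, so all the listed polynomials are linearly independent. If $n=3$, the only dependence is $X_{11}=X_{33}$. No coordinate functional is a multiple of $X_{11}-X_{33}$, because that functional is nonzero on two basis elements. This proves the claim.

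Finally, suppose $L(\zeta)g=0$ with $\zeta\ne0$ and $g\ne0$. Reading the equations row by row shows that $n$ is odd, that the even-indexed entries of $g$ vanish, and that the odd-indexed entries share one nonzero modulus. None of our vectors has this form. ∎

Fix these vectors, which depend only on $n$. Rescale them so that $\mu_a=\pm K^a$ whenever $\mu_a\neq0$. The scale factors and their inverses are moderate. Define
$$C=\sum_aG_a\succ0,\qquad v_0=\kappa\operatorname{tr}C,\qquad\mathcal E_0=\{X\in\mathcal E:C\bullet X=0\}.$$
Both $C$ and $C^{-1}$ have moderate norm. Every Hermitian $W$ with $C\bullet W=v_0$ can be written uniquely as
$$W=P(\zeta)+\theta^6X,\qquad X\in\mathcal E_0.\tag{3}$$
Put $s_a=G_a\bullet X$. By Lemma 1, the map $X\mapsto s$ is a bijection from $\mathcal E_0$ onto the set of $s\in\mathbb R^d$ with
$$\sum_as_a=\sum_a\mu_as_a=0,\tag{4}$$
and its inverse has moderate norm. Since $C\ne0$, the integer vector $\mu$ is not constant. We may therefore fix moderate real numbers $\rho_a$ with
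$$\sum_a\rho_a=0,\qquad\sum_a\mu_a\rho_a=1.\tag{5}$$

**3) The users.** There is one user $(a,i)$ for each $a\in[d]$ and $i\in\{0,\ldots,k\}$. Put $p_i=k/d-i$, and define the affine function
$$\ell_{a,i}(\zeta)=\rho_ax-p_i\alpha+\theta^3\big(p_i\mu_ax-y/d\big)-\theta^5.\tag{6}$$
By Lemma 1(c), the vectors $L(1)g_a$ and $L(\mathrm i)g_a$ are linearly independent over $\mathbb R$. Hence there is a vector $f_{a,i}$ of moderate norm with
$$-2\operatorname{Re}\big(f_{a,i}^HL(\zeta)g_a\big)=\ell_{a,i}(\zeta)-\ell_{a,i}(0)\quad\text{for all }\zeta.$$
Give user $(a,i)$ the channel and threshold
$$b_{a,i}=g_a+\theta^6f_{a,i},\qquad\gamma_{a,i}=\kappa\|b_{a,i}\|^2-\theta^6\ell_{a,i}(0).$$
For small $\theta$, the threshold is positive, and both it and its inverse are moderate. Since $g_a^HL(\zeta)g_a=0$, expanding (3) gives
$$\theta^{-6}\big(b_{a,i}^HWb_{a,i}-\gamma_{a,i}\big)=s_a+\ell_{a,i}(\zeta)+O\big(\theta^6(|\zeta|+\|X\|)\big).\tag{7}$$
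If $M>dK$, the remaining users are copies of user $(1,k)$.

Our instance minimizes $C\bullet W$ subject to $W\succeq0$ and $b_{a,i}^HWb_{a,i}\ge\gamma_{a,i}\beta_{a,i}$, with at most $k$ users rejected. It becomes (MISDR) under the change of variable $W\mapsto C^{1/2}WC^{1/2}$, with $h_{a,i}=\gamma_{a,i}^{-1/2}C^{-1/2}b_{a,i}$. This change preserves objective values and the orders of cuts, so we work in the present coordinates.

**4) The optimal value and the spurious solutions.** We first show that the cost $v_0$ is out of reach.

**Proposition 1.** *The instance satisfies $v^*>(1+\theta^{12})v_0$.*

*Proof.* Suppose otherwise, and rescale an optimal solution to have cost $v_0$. We obtain a matrix $W\succeq0$ of the form (3) with $b_{a,i}^HWb_{a,i}\ge(1-\theta^{12})\gamma_{a,i}$ for every admitted user. Each cluster has $k+1$ users, so it contains an admitted one. Let $j_a$ be the least $i$ for which $(a,i)$ is admitted. Then $\sum_aj_a\le k$, and (7) gives
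$$s_a+\ell_{a,j_a}(\zeta)\ge-O\big(\theta^6(1+|\zeta|+\|X\|)\big).$$

Because $W\succeq0$ and $C\bullet W=v_0$, we have $\|W\|=O(1)$. Since $L(\zeta)$ is orthogonal to $X$, both $|\zeta|$ and $\theta^6\|X\|$ are $O(1)$. Thus $s_a\ge-O(1)$ for all $a$, and $\sum_as_a=0$ yields $\|X\|=O(1)$. It follows that $P(\zeta)\succeq-O(\theta^6)I$, and hence
$$|\zeta|\le1+O(\theta^6),\qquad s_a+\ell_{a,j_a}(\zeta)\ge-O(\theta^6)\quad(a\in[d]).\tag{8}$$

Put $\xi=\sum_a\mu_ap_{j_a}$ and $\sigma=\sum_ap_{j_a}=k-\sum_aj_a\ge0$. By (5) and (6),
$$\sum_a\ell_{a,j_a}=-\sigma\alpha+\theta^3(\xi x-y)-d\theta^5,\qquad\sum_a\mu_a\ell_{a,j_a}=x-\xi\alpha+O(\theta^3).$$
Multiply the inequality for cluster $a$ in (8) by $1+\theta^3\xi\mu_a\in[\frac12,2]$ and sum over $a$. The terms $s_a$ cancel by (4), leaving
$$\sigma\alpha+\theta^3\big(y-2\xi x+\xi^2\alpha\big)+d\theta^5\le O(\theta^6).$$
By (2) and the bound on $|\zeta|$, each of the first two terms is at least $-O(\theta^6)$. So $d\theta^5\le O(\theta^6)$, which is false for small $\theta$. ∎

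Without the PSD constraint, the cost $v_0$ is attained in many ways. Define
$$J=\Big\{j\in\mathbb Z_{\ge0}^d:\sum_aj_a=k\Big\},\qquad\xi_j=\sum_a\mu_ap_{j_a}.$$
Then $|J|=\binom{k+d-1}{k}$. For distinct $j,j'\in J$, the difference $\xi_j-\xi_{j'}=\sum_a\mu_a(j'_a-j_a)$ is a nonzero integer. Indeed, the largest $a$ with $j_a\ne j'_a$ is at least 2, and $K^a>k\sum_{1\le b<a}K^b$. The $\xi_j$ are moderate, so the points $\zeta_{\xi_j}$ are separated by the inverse of a moderate quantity.

**Proposition 2.** *For each $j\in J$ there is a matrix $W_j$ with $C\bullet W_j=v_0$ and*
$$\|W_j-P(\zeta_{\xi_j})\|=O(\theta)$$
*that is feasible for $\mathrm{OA}(\emptyset)$ when exactly the $k$ users $(a,i)$ with $i<j_a$ are rejected.*

*Proof.* Write $\xi=\xi_j$ and set
$$\alpha=\frac2{1+\xi^2-\theta},\qquad y=2-\alpha=(\xi^2-\theta)\alpha,\qquad z_a=\alpha\Big(p_{j_a}(1-\theta^3\mu_a\xi)+\frac{\theta^3\xi^2}{d}\Big).$$
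Since $\sum_ap_{j_a}=0$, we have $\sum_az_a=0$. Now set
$$x=\sum_a\mu_az_a=\xi\alpha+O(\theta^3),\qquad s_a=z_a-\rho_ax .$$
By (5), the vector $s$ satisfies (4). It thus determines $X\in\mathcal E_0$ with $\|X\|=O(1)$. The coordinates $(\alpha,x,y)$ determine $\zeta=\zeta_\xi+O(\theta)$. Define $W_j$ by (3). Substitution into (6) gives
$$s_a+\ell_{a,i}(\zeta)=(i-j_a)\,\alpha\,(1-\theta^3\mu_a\xi)+\frac{\theta^4\alpha}{d}-\theta^5+O(\theta^6).$$
Here $1/\alpha$ is moderate. By (7), every user with $i\ge j_a$ meets its threshold, and this includes the copies of $(1,k)$. A rejected user receives power $\gamma_{a,i}+O(\theta^6)>0$, so its constraint holds as well. ∎

**5) One cut removes few spurious solutions.** The next argument is a simple quantitative relative of the neighborliness obstruction of Fawzi [5] and Averkov [6].

**Proposition 3.** *A cut of order $m\le n-1$ is violated by at most $m$ of the matrices $W_j$.*

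*Proof.* Suppose that $\Phi(W)\in\mathcal K$ is violated by $m+1$ of them. Relabel these as $W_1,\ldots,W_{m+1}$, with associated circle points $\zeta_l$ and kernel vectors $u_l=u(\zeta_l)$.

The cone $\mathcal K$ is self-dual, so there are $\omega_l\in\mathcal K$ with $\langle\omega_l,\Phi(W_l)\rangle<0$. Because the cut is valid, the adjoint $\Phi^*$ maps $\mathcal K$ into $\mathbb H^n_+$. Put $Y_l=\Phi^*(\omega_l)$, and scale $\omega_l$ so that $\operatorname{tr}Y_l=1$. Since $Y_l\bullet W_l<0$, Proposition 2 gives $Y_l\bullet P(\zeta_l)=O(\theta)$. The positive eigenvalues of $P(\zeta_l)$ depend only on $n$, so
$$\|Y_l-u_lu_l^H\|^2\le2\big(1-u_l^HY_lu_l\big)=O(\theta).\tag{9}$$

Let $\Omega=\sum_l\omega_l$. We claim that
$$m\Omega-(m+1)\omega_l\in\mathcal K\quad\text{for some }l.\tag{10}$$

If $\mathcal K=\mathbb H^m_+$, then $\sum_l\operatorname{tr}(\Omega^\dagger\omega_l)=\operatorname{rank}\Omega\le m$, where $\dagger$ denotes the pseudoinverse. Some summand is at most $m/(m+1)$. The range of that $\omega_l$ lies in the range of $\Omega$, so $\omega_l\preceq\frac m{m+1}\Omega$.

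If $\mathcal K$ is a second-order cone, then $m=2$. Let $q$ be the Lorentz quadratic form, so that $\{q\ge0\}=\mathcal K\cup-\mathcal K$. Expanding gives
$$\sum_{l=1}^3q(2\Omega-3\omega_l)=9\sum_{l=1}^3q(\omega_l)\ge0 .$$
Hence some $2\Omega-3\omega_l$ lies in $\mathcal K\cup-\mathcal K$. Its image under $\Phi^*$ has trace 3, which excludes $-\mathcal K$. This proves (10).

Applying $\Phi^*$ to (10) gives $Y_l\preceq m\sum_{l'\ne l}Y_{l'}$. By (1), the first $m+1\le n$ rows of $[u_1\ \cdots\ u_{m+1}]$ form a diagonally scaled Vandermonde matrix. The separation of the $\zeta_l$ shows that its inverse has moderate norm. Hence there is a unit vector $f$, orthogonal to $u_{l'}$ for all $l'\ne l$, such that $1/|f^Hu_l|$ is moderate. Evaluating the matrix inequality at $f$ and using (9), we get $|f^Hu_l|^2=O(\sqrt\theta)$. This is false for small $\theta$. ∎

*Proof of Theorem 1.* If $m_1+\cdots+m_N<|J|$, then by Proposition 3 some $W_j$ satisfies every cut. Propositions 1 and 2 give
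$$v_{\rm OA}(\mathcal T)\le v_0<\frac{v^*}{1+\theta^{12}}\le(1-\theta^{13})v^* .$$
Take $c_n=13c'$. ∎

Each $W_j$ comes with a binary admission vector. Branching on $\beta$ therefore cannot remove it, and neither can any inequality valid for the mixed-integer feasible set of $\mathrm{OA}(\mathcal T)$, as long as $W_j$ satisfies $\mathcal T$.

### B. A Matching Upper Bound

**Theorem 2** (Upper Bound). *Every instance of* (MISDR) *has a family $\mathcal T$ of at most $2(k+1)^{n^2-2}$ linear cuts with $v_{\rm OA}(\mathcal T)=v^*$.*

Fix $t\in(0,v^*)$ different from all the numbers $v(B)$. Let $\Pi=\{W\in\mathbb H^n:\operatorname{tr}W=t\}$, an affine space of dimension $d$, and let $D=\Pi\cap\mathbb H^n_+$. Interiors are taken in $\Pi$. Since $t>0$, every affine function on $\Pi$ that is nonnegative on $D$ has the form $Y\bullet W$ with $Y\succeq0$, and so defines a linear cut.

Call $B\subseteq[M]$ a *conflict* if $v(B)>t$. A family of cuts *excludes* $B$ if no $W\in\Pi$ satisfies the cuts and serves $B$. By strict separation, each conflict can be excluded with one cut. An inclusion-minimal conflict with more than $d$ users needs no cut. Indeed, by Helly's theorem, at most $d+1$ sets among $D$ and the users' halfspaces already have empty intersection, and minimality shows that $D$ is not one of them.

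The key observation is that minimal conflicts of size exactly $d$ can share their cuts.

**Proposition 4.** *For every set $A$ of $d-1$ users, at most two linear cuts exclude all minimal conflicts of size $d$ that contain $A$.*

*Proof.* Let $\Lambda=\{W\in\Pi:H_i\bullet W=1\text{ for }i\in A\}$. If $\Lambda$ is a line that meets $\operatorname{int}D$, take a supporting cut of $D$ at each endpoint of $\Lambda\cap D$. Otherwise take no cut.

Let $B=A\cup\{b\}$ be a minimal conflict of size $d$, and put $z(W)=(H_i\bullet W-1)_{i\in B}$. For $i\in B$ we have $v(B\setminus\{i\})<t$. Adding a positive multiple of $I$ to a minimizer gives $U_i\in\operatorname{int}D$ with $z_l(U_i)\ge0$ for $l\ne i$.

The compact convex set $z(D)$ misses $\mathbb R^B_+$. So there is $\lambda\ge0$ with $\lambda^Tz<0$ on $D$, and evaluation at $U_i$ shows that $\lambda_i>0$. The matrix $\Gamma=[-\lambda_lz_l(U_i)]_{l,i\in B}$ has nonpositive off-diagonal entries and positive column sums. After scaling its diagonal to one, the Neumann series shows that $\Gamma^{-1}$ exists and is entrywise nonnegative. Use its normalized columns as convex weights for the points $U_i$. We obtain
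$$V_i\in\operatorname{int}D\quad\text{with}\quad z(V_i)=-\tau_ie_i,\quad\tau_i>0\qquad(i\in B).$$

Thus $z(\Pi)$ is either the hyperplane $\sum_iz_i/\tau_i=-1$ or all of $\mathbb R^B$. In the first case, no point of $\Pi$ serves $B$.

In the second case, $z$ is a coordinate system on $\Pi$, and $\Lambda$ is the $z_b$-axis. This axis contains $V_b$, while the origin lies outside $D$. So an endpoint of $\Lambda\cap D$ lies strictly between them. Write the cut taken there as $\psi=\psi_0+\sum_i\nu_iz_i\ge0$. It is positive at $V_b$ and zero at the endpoint, so $\psi_0<0$. Then $0\le\psi(V_i)=\psi_0-\nu_i\tau_i$ gives $\nu_i<0$ for all $i$. Hence $\psi<0$ on $\mathbb R^B_+$, and $B$ is excluded. ∎

*Proof of Theorem 2.* Every set of $Q$ users is a conflict. Choose an inclusion-minimal family $\mathcal B$ of minimal conflicts such that every $Q$-set contains a member of $\mathcal B$. For each $B\in\mathcal B$, some $Q$-set contains $B$ and no other member. Its complement $R_B$ has $k$ elements, is disjoint from $B$, and meets every other member.

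We now use the standard bounded search tree argument for hitting sets. The root is $\emptyset$. Suppose a node $A$ has fewer than $d-1$ elements and is a proper subset of a member of $\mathcal B$. Choose such a member $B$ and an element $b\in B\setminus A$. Give $A$ the children $A\cup\{i\}$ for $i\in R_B\cup\{b\}$. Every member containing $A$ contains one of these children.

The tree has at most $(k+1)^{d-1}$ leaves. Every member of $\mathcal B$ either is a leaf or properly contains a leaf of size $d-1$. For each leaf in $\mathcal B$, take one cut excluding it. For every other leaf of size $d-1$, take the cuts of Proposition 4. These at most $N=2(k+1)^{d-1}$ cuts exclude all members of $\mathcal B$, and hence all $Q$-sets.

It remains to let $t\uparrow v^*$. Write the cuts as $Y_l\bullet W\ge0$ with $\operatorname{tr}Y_l=1$, padding the list to length $N$. No matrix of trace at most $t$ satisfies them and serves a $Q$-set, since adding a multiple of $I$ would produce one of trace $t$. By linear programming duality, each $Q$-set $S$ has nonnegative multipliers with
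$$I=\sum_{i\in S}\lambda_iH_i+\sum_{l=1}^N\nu_lY_l,\qquad\sum_{i\in S}\lambda_i\ge t .$$
Taking traces bounds the multipliers uniformly in $t$. Along a subsequence, the cuts and the multipliers for all $S$ converge. The limiting identities show that the limiting family has $v_{\rm OA}(\mathcal T)\ge v^*$. ∎

Theorems 1 and 2 combine to give our main result.

**Corollary 1** (Tight Cut Complexity). *For $n\ge2$, $k\ge1$ and $1\le m\le n-1$,*
$$\frac1m\binom{k+n^2-2}{k}\ \le\ N_m(n,k)\ \le\ 2(k+1)^{n^2-2}.$$
*In particular, $N_m(n,k)=\Theta(k^{n^2-2})$ for fixed $n$.*

The same exponent applies when a fixed fraction of the users is admitted, as in the simulations of [1]. Use the instance of Theorem 1 with $Q$ admitted and $k'=\min\{M-Q,\lfloor Q/d\rfloor-1\}$ rejected users. Pad it to $M$ users with scaled copies of one channel that satisfy $\|h\|^2<1/v^*$. This changes neither $v^*$ nor the feasibility of the $W_j$. Hence, for fixed $n$ and $Q/M$ tending to a limit in $(0,1)$, the worst-case number of cuts is $\Theta(M^{n^2-2})$.

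### C. Iteration Complexity of SOC-OA

The cuts of Theorem 2 are chosen with full knowledge of the instance. We now bound the number that Algorithm 1 generates. Counting small sets of binding constraints is a familiar technique in optimization with few violated constraints [9]. Here we use the skew version of Bollobás's theorem, due to Frankl [10]:

> If $|A_l|\le d$, $|R_l|\le k$ and $A_l\cap R_l=\emptyset$ for $l\in[N]$, and $A_l\cap R_{l'}\ne\emptyset$ whenever $l<l'$, then $N\le\binom{k+d}{k}$.

(The version with exact sizes implies this one, by padding the sets with new elements.)

**Theorem 3** (Complexity of SOC-OA). *On every instance, Algorithm 1 stops after adding at most $\binom{k+n^2-1}{k}$ cuts. On the instance of Theorem 1, it adds at least $\binom{k+n^2-2}{k}$ cuts if $\mathrm{Tol}<(k+1)^{-c_n}v^*$.*

*Proof.* At termination, $v_{\rm OA}(\mathcal T)\ge v^*-\mathrm{Tol}$, so Theorem 1 gives the second claim.

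For the first, consider a nonterminal iteration $l$ with admission set $S_l$, and let $R_l=[M]\setminus S_l$. Put
$$Z'=Z+\sum_{i\in R_l}\lambda_iH_i=I-\sum_{i\in S_l}\lambda_iH_i .$$
Every outer approximation enforces $H_i\bullet W\ge0$, so all later ones imply $Z'\bullet W\ge0$. The linear program
$$\max\Big\{\sum_{i\in S_l}\lambda'_i:\ \sum_{i\in S_l}\lambda'_iH_i+\nu Z'=I,\ \ \lambda'\ge0,\ \nu\ge0\Big\}$$
has value $v(S_l)$ and $n^2$ real equality constraints. So it has an optimal solution with at most $n^2$ nonzero entries. If $\nu=0$ in this solution, every Hermitian matrix serving $S_l$ has trace at least $v(S_l)$. Then $\phi_L\ge v(S_l)\ge\phi_U$, and the iteration is terminal. Hence $\nu>0$, and the support $A_l\subseteq S_l$ of $\lambda'$ has at most $d$ elements.

If a later iteration $l'$ has $A_l\subseteq S_{l'}$, the same multipliers give $\phi_L\ge v(S_l)\ge\phi_U$ there, so $l'$ is terminal. Thus the pairs $(A_l,R_l)$ of the nonterminal iterations satisfy the hypotheses of Frankl's theorem. ∎

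The two binomial coefficients differ by the factor $1+k/(n^2-1)$. Therefore, for exact solution, no rule for choosing cuts of the form used in [1] improves the worst-case count of SOC-OA by more than this factor. When $k=o(n^2)$, SOC-OA is asymptotically optimal among such rules, including the leading constant.

## IV. Numerical Values and Discussion

Table I evaluates the bounds for some values of $n$ and $k$ that occur in the simulations of [1]. The entries come from the formulas above, and our instances have more users than were simulated there. With arbitrary SOC cuts, at least half of the number in the fourth column is still required.

**Table I.** Number of linear cuts for exact solution.

| $n$ | $k$ | Users in the hard instance | Needed there by every rule | Maximum added by SOC-OA is at most |
|---|---|---|---|---|
| 4 | 4 | 75 | 3,060 | 3,876 |
| 4 | 8 | 135 | 319,770 | 490,314 |
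| 4 | 12 | 195 | 9,657,700 | 17,383,860 |
| 8 | 4 | 315 | 720,720 | 766,480 |

Theorem 1 is a worst-case statement about high accuracy, and it makes no claim about Rayleigh fading channels. Its relative tolerance must tend to zero with $k$. Indeed, for fixed $n$ and $\tau>0$, finitely many linear cuts force $W+\frac\tau n(\operatorname{tr}W)I\succeq0$, and these give $v_{\rm OA}\ge v^*/(1+\tau)$ on every instance. A fixed absolute tolerance, as used in Algorithm 1, gives no such protection, because scaling the channels down makes $v^*$ arbitrarily large.

Two questions remain. For fixed $n$, we have located the exponent of the particular cut rule in Algorithm 1 only between $n^2-2$ and $n^2-1$. Also, Definition 1 excludes extended formulations, and we do not know whether auxiliary variables can lower the exponent $n^2-2$.
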